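# Bottlenecks, conflicts, and a stability threshold for Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact solvers for the Steiner tree problem in graphs (SPG) prove optimality by reduction tests, linear programming bounds, and branching. This article asks how clearly a tree must beat its competitors before such a proof is guaranteed to be short. An instance is $\gamma$-stable if its optimal tree remains the unique optimum whenever each edge cost is multiplied by a factor between 1 and $\gamma$. For every fixed $\gamma>2$, we show that a bottleneck test on vertex sets of bounded size finds the optimal tree of any $\gamma$-stable instance, and proves its optimality, in polynomial time. The constant 2 is sharp, provided that the Small-Set Expansion Hypothesis holds and the polynomial hierarchy does not collapse. Under these assumptions, no proof system has polynomial-size optimality proofs for all $\gamma$-stable instances if $\gamma<2$. Finally, we show without any complexity assumption that the bidirected cut relaxation is exact on all 6-stable instances, and that for each $\gamma<2$ it is inexact on some $\gamma$-stable instance.

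**Keywords** Steiner tree problem · Optimal solution · Reduction techniques · Stability

**Mathematics Subject Classification** 90C27 · 90C35 · 68Q17

## 1 Introduction

An instance of the *Steiner tree problem in graphs* (SPG) consists of a connected graph $G=(V,E)$, positive rational edge costs $c$, and *terminals* $T\subseteq V$. One seeks a cheapest tree that contains $T$. The problem can be approximated within $\ln 4+\varepsilon$ [5], and a recent preprint goes slightly below $\ln 4$ [26]. Approximation within $96/95$ is $\mathcal{NP}$-hard [8].

Practical exact solution rests mainly on two tools. The first consists of reduction tests that exchange a small part of a tree for a cheaper one, from the bottleneck Steiner distance [10] to extended reductions [18,22]. The second is the bidirected cut relaxation [24]. With both tools, Rehfeldt and Koch [22] need branching on fewer than five percent of their benchmark instances. Their work gives successively stronger tests. It thus raises two questions: what can small exchanges prove about a whole tree, and where does the progress of efficient tests have to end?

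We measure the strength of a method by the cost margin that it needs. Following Bilu and Linial [2], an instance is *$\gamma$-stable* if one tree is the unique optimum for all costs $c'$ with $c\le c'\le\gamma c$. Any instance with a unique optimum becomes $\gamma$-stable when the costs of the optimal edges are divided by $\gamma$. Hence stability restricts neither the graph nor the shape of the optimal tree. As is required of an exact solver, we only admit algorithms that never declare a suboptimal tree optimal. Such algorithms are called *robust* in [16], where they are obtained for cut problems from convex relaxations.

The closest earlier work is by Freitag et al. [12]. They study stable Steiner tree instances on complete metric graphs, and solve 1.562-stable Euclidean instances in polynomial time. In the complete metric setting, stability above 2 forces the optimal tree to consist of terminals only, which is not so in general graphs. Local search is known to recover stable optima of several other problems [7,13]. For the bidirected cut relaxation, the integrality gap is below 2 [6,17], but such bounds do not say when the relaxation is exact.

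### 1.1 Contribution

The main results are as follows.

- We extend the tree bottleneck of [22] from vertex pairs to sets of bounded size. The resulting test estimates the margin of any tree within a factor of $2+\varepsilon$ (Theorem 1). For every fixed $\gamma>2$, it solves all $\gamma$-stable instances to proven optimality in polynomial time (Theorem 2).
- The bidirected cut relaxation is exact on 6-stable instances (Theorem 3). For the undirected cut relaxation no constant suffices.
- For $\gamma<2$, no proof system has polynomial-size optimality proofs for all $\gamma$-stable instances, assuming the Small-Set Expansion Hypothesis and a non-collapsing polynomial hierarchy (Theorem 4). This covers every combination of efficiently checkable reductions, cuts, and branching.
- Unconditionally, the constant 6 above cannot be lowered below 2 (Theorem 5).

Under the two assumptions, the threshold for exact solution with proof is therefore 2. We do not settle the value $\gamma=2$ itself. The lower bound also says nothing about algorithms that find a stable optimum without proving it optimal.

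### 1.2 Preliminaries and notation

We set $n:=|V|$, assume $|T|\ge2$, and identify trees with their edge sets. A Steiner tree is *minimal* if all its leaves are terminals. The *margin* of a minimal Steiner tree $S$ is

$$\mu(S):=\min\left\{\frac{c(S'\setminus S)}{c(S\setminus S')}\;\middle|\; S'\subseteq E \text{ connects } T,\ S\not\subseteq S'\right\},$$

with $\min\emptyset=\infty$. Deleting edges from $S'$ does not increase the ratio, so it suffices to consider minimal Steiner trees $S'$. The tree $S$ is optimal if and only if $\mu(S)\ge1$. For $\gamma\ge1$, the instance is $\gamma$-stable with optimum $S$ if and only if $\mu(S)>\gamma$.

Fix a root $v_0\in T$. The *bidirected cut relaxation* (BCR) has variables $y_{vw},y_{wv}\ge0$ for each edge $e=\{v,w\}$, and we write $x_e:=y_{vw}+y_{wv}$. It minimizes $\sum_e c(e)x_e$ subject to

$$y(\delta^-(W))\ge1\qquad\text{for all } W\subseteq V\setminus\{v_0\}\text{ with }W\cap T\ne\emptyset. \tag{1}$$

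For $k\ge2$ let $\rho_k:=1+1/\lfloor\log_2k\rfloor$. We use the theorem of Borchers and Du in the following form.

**Proposition 1** ([4]) *Let $C$ be a tree, and let $X_C\subseteq V(C)$ contain its leaves. There is a connected hypergraph on $X_C$, with at most $|X_C|-1$ hyperedges of size between 2 and $k$, such that the subtrees of $C$ spanned by the hyperedges have total cost at most $\rho_k c(C)$.*

## 2 From bottlenecks to proofs of optimality

Reduction tests use a cheap exchange to show that a tree is not optimal. This section goes the other way: if all small exchanges are sufficiently expensive, then the tree is optimal.

### 2.1 Tree bottlenecks of vertex sets

Let $S$ be a minimal Steiner tree, and let $X\subseteq V(S)$ with $|X|\ge2$. Define the *tree bottleneck* $b_S(X)$ as the maximum cost of a set $R\subseteq S$ such that $S\setminus R$ connects $T$ once the vertices of $X$ are identified. For two vertices, this is the cost of the longest subpath between them whose inner vertices are non-terminals of degree 2, as in [22, Sect. 4.2].

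Let $a_S(X)$ be the minimum cost of a tree $Y\subseteq E\setminus S$ that contains $X$, or $\infty$ if there is none. Define

$$\mu_k(S):=\min\left\{\frac{a_S(X)}{b_S(X)}\;\middle|\;X\subseteq V(S),\ 2\le|X|\le k\right\}.$$

For $R$ and $Y$ as above, $(S\setminus R)\cup Y$ connects $T$. Thus $\mu(S)\le\mu_k(S)$.

For fixed $k$ these values can be computed in polynomial time. The value $a_S(X)$ is obtained by the algorithm of [9]. Identifying $X$ in $S$ gives a connected graph with $|X|-1$ independent cycles. So $b_S(X)$ is found by trying all deletions of $|X|-1$ edges that leave a spanning tree, and pruning non-terminal leaves.

### 2.2 Decomposing an exchange

The next lemma adapts two ideas from approximation algorithms: the loss of a tree [15], and the subadditivity of contraction savings [23,25]. Here both are applied to the difference of two trees, so that common edges cost nothing.

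**Lemma 1** *Let $S$ and $S'$ be minimal Steiner trees. There is a family $\mathcal X$ of fewer than $n$ subsets of $V(S)$, each of size between 2 and $k$, such that*

$$\sum_{X\in\mathcal X}a_S(X)\le\rho_k\,c(S'\setminus S)\qquad\text{and}\qquad\sum_{X\in\mathcal X}b_S(X)\ge\tfrac12\,c(S\setminus S').$$

*Proof* Each leaf of a component $C$ of the forest $S'\setminus S$ is a terminal or is incident with $S\cap S'$. So we can apply Proposition 1 with $X_C:=V(C)\cap V(S)$. Let $\mathcal X$ consist of all resulting hyperedges. This gives the first inequality.

Let $B$ consist of $V(S)\cap V(S')$ and all vertices of degree at least 3 in $S$. The set $B$ contains $T$ and divides $S$ into paths, which we call *segments*. Each segment is either a single edge of $S'$ or has no edge in $S'$. Let $\hat S$ be the tree on $B$ whose edges are the segments, rooted at $v_0$.

Each vertex of $B\setminus V(S')$ has at least two child segments, all in $S\setminus S'$. Mark a cheapest one. Let $\mathcal D$ be the set of unmarked segments in $S\setminus S'$. Then $c(\mathcal D)\ge\frac12c(S\setminus S')$. From each vertex of $B\setminus V(S')$, the marked segments lead down to $V(S')$. Hence $\hat S-\mathcal D$ becomes connected when the hyperedges $\mathcal X$ are added.

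For $\theta\ge0$ let $\mathcal D_\theta$ be the set of segments in $\mathcal D$ of cost greater than $\theta$. The forest $\hat S-\mathcal D_\theta$ has $|\mathcal D_\theta|+1$ components. Let $n_\theta(X)$ be the number of them that meet $X$. By connectivity,

$$\sum_{X\in\mathcal X}(n_\theta(X)-1)\ge|\mathcal D_\theta|. \tag{2}$$

Now identify one set $X$ in $\hat S$ and build a spanning tree greedily. Consider first the segments outside $\mathcal D$, and then those of $\mathcal D$ by increasing cost. When $\mathcal D_\theta$ is reached, there are $|\mathcal D_\theta|+2-n_\theta(X)$ components. So exactly $n_\theta(X)-1$ segments of $\mathcal D_\theta$ are rejected. Deleting the rejected segments keeps $T$ connected, and therefore

$$b_S(X)\ge\int_0^\infty(n_\theta(X)-1)\,d\theta .$$

Summing over $\mathcal X$ and using (2) gives $\sum_X b_S(X)\ge c(\mathcal D)$. □

Applying the lemma to a tree $S'$ that attains the margin, we obtain the following criterion.

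**Theorem 1** *Every minimal Steiner tree $S$ satisfies $\mu(S)\le\mu_k(S)\le2\rho_k\,\mu(S)$. In particular, $S$ is optimal if $\mu_k(S)\ge2\rho_k$.*

### 2.3 Exact solution

**Theorem 2** *For every fixed $\gamma>2$ there is a polynomial-time algorithm that, on any SPG instance, either returns a minimum Steiner tree or correctly reports that the instance is not $\gamma$-stable.*

*Proof* Choose $k$ such that $\eta:=\frac12-\rho_k/\gamma>0$. Scale the costs to integers, and start with any minimal Steiner tree $S$. In each iteration, choose $X$ with $2\le|X|\le k$ that maximizes $b_S(X)-a_S(X)$. If this value is positive, replace $S$ by a minimal Steiner tree in the corresponding set $(S\setminus R)\cup Y$. Otherwise stop. Stop also after $\lceil (n/\eta)\ln c(E)\rceil+1$ iterations. Finally, return $S$ if $\mu_k(S)\ge2\rho_k$, and report instability otherwise.

A returned tree is optimal by Theorem 1. Suppose that the instance is $\gamma$-stable with optimum $S^*$. If $S\ne S^*$, then $c(S\setminus S^*)>\gamma\,c(S^*\setminus S)$, and Lemma 1 gives

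$$\sum_{X\in\mathcal X}\big(b_S(X)-a_S(X)\big)\ge\eta\,c(S\setminus S^*)\ge\eta\,\big(c(S)-c(S^*)\big).$$

So each iteration multiplies $c(S)-c(S^*)$ by at most $1-\eta/n$. By integrality, the search ends with $S=S^*$. This tree is returned, because $\mu_k(S^*)\ge\mu(S^*)>\gamma>2\rho_k$. □

For $\gamma>4$ one can take $k=2$, and only shortest paths are needed. The degree of the polynomial grows as $\gamma$ approaches 2.

## 3 From bottlenecks to the bidirected cut relaxation

Stability does not make every relaxation exact. Consider a cycle of $n>\gamma+2$ terminals with one edge of cost $\gamma+1$ and all others of cost 1. The instance is $\gamma$-stable. Yet the value $\frac12$ on all edges satisfies the undirected cut constraints and costs less than $n-1$. The bidirected relaxation behaves differently. The following proof uses moats in the sense of [14], extended to the non-terminal vertices of the tree.

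**Theorem 3** *If a minimal Steiner tree $S$ satisfies $\mu_2(S)>6$, then $x$ is the incidence vector of $S$ in every optimal solution of BCR. In particular, BCR is exact on all 6-stable instances.*

*Proof* Choose a finite $\gamma$ with $6<\gamma\le\mu_2(S)$. Let $d$ be the distance in $(V,E\setminus S)$ for the lengths $c/\gamma$, and let $d_u:=\min_{v\in V(S)}d(u,v)$.

Root $S$ at $v_0$. A *key path* is a maximal path in $S$ whose inner vertices are non-terminals of degree 2. Color the key paths with two colors, such that each non-terminal branching vertex has child paths of both colors. For a key path $P$ and $v\in V(S)$, let $h_P(v)$ be the cost of the part of $P$ that lies on the path from $v_0$ to $v$. For distinct $v,w\in V(S)$ we have

$$|h_P(v)-h_P(w)|\le b_S(\{v,w\})\le d(v,w). \tag{3}$$

Hence we can extend $h_P$ to a 2-Lipschitz function on $V$ by

$$h_P(u):=\min\Big\{c(P),\ \min_{v\in V(S)}\big(h_P(v)+2d(u,v)\big)\Big\}.$$

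Let $z\in V(S)$ be nearest to $u$. Then

$$h_P(z)=0\ \Rightarrow\ h_P(u)\le2d_u,\qquad\quad h_P(z)=c(P)\ \Rightarrow\ h_P(u)=c(P). \tag{4}$$

The first implication is immediate. The second follows from (3), since $2d(u,v)\ge d(u,v)+d(u,z)\ge d(v,z)$.

For each color $i$ and each $\theta>0$ we label the vertices. A vertex $u$ gets the label $\bot$ if $\theta\le2d_u$, or if no key path $P$ of color $i$ has $h_P(u)>\theta$. Otherwise its label is the lowest such $P$. This is well defined, because by (4) all these paths share an edge with the path from $v_0$ to $z$. Call an edge *cut* if its ends have different labels.

The cut edges of $S$ consist of exactly one edge from each key path $P$ of color $i$ with $c(P)>\theta$. These paths are also the only labels other than $\bot$. Each of them is the label of a terminal: start at the lower end of $P$, and follow key paths of the other color down to a terminal. The root has label $\bot$. Adding the constraints (1) for the label classes other than $\bot$ gives

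$$\sum_{e\text{ cut}}x_e\ \ge\ |\{e\in S\mid e\text{ cut}\}|. \tag{5}$$

We integrate (5) over $\theta$ and sum over both colors. An edge $e\in S$ is cut for a total measure of exactly $c(e)$.

Consider $e=\{u,u'\}\notin S$, and set $\ell:=c(e)/\gamma$. Suppose first that $u$ and $u'$ have a common nearest vertex $z\in V(S)$. The values of $\theta$ between $2d_u$ and $2d_{u'}$ have measure at most $2\ell$ for each color. Below this range both labels are $\bot$. Above it, (4) shows that the labels can differ only because of a key path $P$ with $0<h_P(z)<c(P)$. There is at most one such path, and it contributes at most $|h_P(u)-h_P(u')|\le2\ell$. The total measure is thus at most $6\ell$.

In general, insert an auxiliary point on $e$ at distance $(\ell+d_{u'}-d_u)/2$ from $u$, and label it by the same formulas. It shares a nearest vertex with $u$, and one with $u'$. Adding the bounds for the two pieces again gives $6\ell$.

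Consequently, every feasible solution satisfies

$$\sum_{e\in S}c(e)x_e+\frac6\gamma\sum_{e\notin S}c(e)x_e\ \ge\ c(S).$$

Since $6/\gamma<1$, an optimal solution vanishes outside $S$. Then (1) forces $x_e\ge1$ on $S$, and optimality gives equality. □

## 4 From conflicts to lower bounds

The factor 2 in Lemma 1 has a simple source. Reconnecting one leaf of a binary tree saves one edge, whereas reconnecting all leaves saves almost two edges per leaf. This section shows that it is hard to exclude the second kind of saving.

A *proof system* is a polynomial-time algorithm that reads an instance, a tree, and a proof string, and accepts only if the tree is optimal. Throughout the section we fix $1\le\gamma<2$, a rational $\kappa\in(\gamma,2)$, and $\delta\in(0,1]$ with $\kappa/(1+\delta)>\gamma$. Let $D$ be a power of 4 so large that $r:=\sqrt D$ satisfies

$$\kappa(D+2r)<2D-1\qquad\text{and}\qquad De^{-r/2}\le\tfrac1{64}. \tag{6}$$

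### 4.1 Hubs and gadgets

A *gadget* is a complete binary tree with $D$ leaves, called *ports*, whose top vertex is joined to $v_0$. Its $2D-1$ edges have cost 1. A *hub* is a vertex that is joined to $v_0$ and, by edges called *legs*, to ports of distinct gadgets. All edges at hubs have cost $\kappa$. The terminals are $v_0$ and all ports. Let $S$ be the union of the gadgets.

In a tree directed away from $v_0$, at most one leg enters each port. In this sense, legs at the same port are in conflict. A *pattern* is a set $F$ of legs that uses each port at most once. We view $F$ as a bipartite graph on the hubs and gadgets that it touches. A pattern with $\nu$ vertices is *dense* if $|F|>(1+\delta)\nu$.

**Lemma 2** *If there is no dense pattern, then $\mu(S)>\gamma$.*

*Proof* Direct a minimal Steiner tree $S'$ away from $v_0$. The legs directed towards ports form a pattern $F$, say with $\nu_h$ hubs and $\nu_g$ gadgets. Each hub of $S'$ has one entering edge and at least one leaving edge. So $|S'\setminus S|=|F|+\nu_h$.

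Consider a gadget with $j$ legs in $F$ and $p$ inner vertices outside $S'$. Counting entering edges shows that $S'$ misses exactly $j+p$ of its edges. If $p\ge1$, the missing vertices are incident with at least $2p+1$ edges, so $p\le j-1$. Thus the gadget loses no edge if $j=0$, and at most $2j-1$ edges otherwise. As $F$ is not dense and $\nu_g\le|F|$,

$$|S\setminus S'|\le2|F|-\nu_g\le|F|+(1+\delta)\nu_h+\delta\nu_g\le(1+\delta)\,|S'\setminus S|.$$

Hence $\mu(S)\ge\kappa/(1+\delta)>\gamma$. □

### 4.2 A random construction

The construction uses layers of very different sizes, an idea taken from the dense graphs without regular subgraphs of Pyber, Rödl, and Szemerédi [19]. We combine it with a graph of large girth that governs the layers, and with an input graph that governs the legs.

Let $\alpha\in(0,1]$ be given, and set

$$\beta:=\frac{\alpha\delta}{20D},\qquad\varepsilon:=\frac{\beta}{3D},\qquad g:=\left\lceil\frac{2+2\log_2(2/\varepsilon)}{\varepsilon}\right\rceil.$$

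Fix a $D$-regular bipartite graph $H$ of girth greater than $2g$, for example the bipartite double cover of a graph from [11]. Its two sides consist of $t$ *hub types* and $t$ *gadget types*. Let $K$ be a power of 2 that is sufficiently large in terms of all these constants. For the gadget types $j=1,\dots,t$ set $K_j:=K^{2^{j-1}}$.

The input is a symmetric nonnegative integer matrix on a set $U$, without zero rows. Its entries are given in unary and sum to $m_0$. By scaling we may assume that $m_0$ is large. Let $w$ be the matrix divided by $m_0$, and let $\pi(u):=\sum_{u'}w(u,u')$. For sets, $\pi(B)$ and $w(B,B')$ denote the corresponding sums. Given $Z\subseteq U$, let $w_Z$ arise from $w$ by setting the rows and columns of $Z$ to zero.

Let $M$ be the least multiple of $K_t$ with $M\ge m_0^{10/\delta}$, and let $N:=m_0M$. Take $N$ *points*, divided into one class of size $N\pi(u)$ for each $u\in U$. For points $\xi,\xi'$ in the classes $u,u'$ define

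$$p(\xi,\xi'):=\frac{w_Z(u,u')}{N\pi(u)\pi(u')}.$$

This matrix is symmetric. Its entries are at most $1/M$, and its row sums are at most 1. The instance $I(w,Z)$ is built as follows, with all choices independent.

1. For each gadget type $j$, partition the points uniformly at random into blocks of size $K_j$. Create one gadget for each block. Its ports are indexed by the $D$ neighbors of $j$ in $H$.
2. For each hub type $i$ and each point $\xi$, create $r$ hubs with *center* $\xi$.
3. For each such hub and each neighbor $j$ of $i$, choose a *target* $\xi'$ with probability $p(\xi,\xi')$, or no target with the remaining probability. Join the hub to port $i$ of the type-$j$ gadget whose block contains the target.

The instance has size polynomial in $m_0$.

### 4.3 Ruling out dense patterns

Deleting a vertex of degree at most 1 from a dense pattern leaves a dense pattern. So we only consider patterns of minimum degree at least 2. For such a pattern with $\nu$ vertices, of which $\nu_j$ are gadgets of type $j$, set

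$$\sigma:=\max\{D\nu/N,\ 1/K_t\}.$$

**Lemma 3** *It holds that $\sigma\le2D^2/K$ and $\prod_jK_j^{D\nu_j}\le\sigma^{-\beta\nu}$.*

*Proof* There are at most $\sum_jN/K_j\le2N/K$ gadgets. In the pattern, gadgets have degree at most $D$ and hubs have degree at least 2. So $\nu\le2DN/K$, which gives the first claim.

Because of the conflicts, the neighbors of any vertex of the pattern have distinct types. Thus paths and cycles of the pattern map to non-backtracking walks in $H$. It follows that the pattern has girth greater than $2g$, and that vertices of equal type are at distance greater than $2g$. The balls of radius $g$ around them are disjoint and contain more than $g$ vertices each. Hence $\nu_j\le\nu/g$.

Let $L:=\ln(1/\sigma)$. We split $\sum_j\nu_j\ln K_j$ into three parts.

- Types with $\ln K_j\le\varepsilon L$ contribute at most $\varepsilon\nu L$.
- At most $1+\log_2(2/\varepsilon)$ types satisfy $\varepsilon L<\ln K_j\le2L$. Each contributes at most $2\nu L/g$, for a total of at most $\varepsilon\nu L$.
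- If $K_j>\sigma^{-2}$, then $\sigma=D\nu/N$. Therefore $\nu_j\ln K_j\le N(\ln K_j)/K_j\le2N\sigma^2L=2D\sigma\nu L$. For large $K$, these types also contribute at most $\varepsilon\nu L$ in total.

The second claim follows from $3D\varepsilon=\beta$. □

**Proposition 2** *Suppose that*

$$w_Z(B,B)\le\big(\pi(B)^\alpha+1/K_t\big)\,\pi(B)\qquad\text{for all }B\subseteq U. \tag{7}$$

*Then $I(w,Z)$ is $\gamma$-stable with optimum $S$, with probability $1-o(1)$ as $m_0\to\infty$.*

*Proof* Fix the partitions into blocks. By Lemma 2, it suffices to bound the expected number of dense patterns of minimum degree at least 2.

*Small patterns.* Let $\nu<m_0^2$. There are at most $2trN$ hubs and gadgets. Any $f$ given hub–gadget pairs are all adjacent with probability at most $(K_t/M)^f$. So the probability that some $\nu$ vertices span more than $(1+\delta)\nu$ legs is at most

$$\Big(2trN\,(m_0^4K_t/M)^{1+\delta}\Big)^\nu=\big(O(1/m_0)\big)^\nu .$$

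The sum over $\nu$ is $o(1)$.

*Profiles.* Now fix $\nu\ge m_0^2$. We specify a potential pattern together with the targets of its legs. The *point* of a hub is its center. The *points* of a gadget are the targets of its legs in the pattern. Let $\Omega$ be the set of all these points, so $|\Omega|\le D\nu$.

The *profile* $\phi\in[0,1]^U$ records the fraction of each class that lies in $\Omega$. We write $\phi(\xi)$ for its value at the class of $\xi$. Fix a profile, and let

$$s:=\sum_u\pi(u)\phi(u)=|\Omega|/N\le\sigma,\qquad\theta:=\sigma^{\alpha/5}.$$

Call $u$ *heavy* if $\phi(u)>\theta$. Set $\tilde\phi(u):=\sqrt\theta\,\phi(u)$ for heavy $u$, and $\tilde\phi(u):=\phi(u)$ otherwise.

Consider the sum of $w_Z(u,u')\sqrt{\phi(u)\phi(u')}$ over all pairs. By the AM–GM inequality it is at most $s$. We claim that the pairs with a heavy member contribute at most $4\sqrt\theta\,s$. Indeed, the set $\Lambda:=\{u\mid\phi(u)>\theta^2\}$ has $\pi(\Lambda)\le s/\theta^2$. So (7) gives

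$$w_Z(\Lambda,\Lambda)\le2\sigma^\alpha\theta^{-4}s=2\theta s .$$

If $u$ is heavy and $u'\notin\Lambda$, then $\sqrt{\phi(u)\phi(u')}\le\sqrt\theta\,\phi(u)$. Such pairs, in both orders, contribute at most $2\sqrt\theta\,s$. This proves the claim.

For $\xi,\xi'\in\Omega$ define $\tilde p(\xi,\xi'):=p(\xi,\xi')\big/\sqrt{\tilde\phi(\xi)\tilde\phi(\xi')}$. By the claim, every set $\Omega$ with profile $\phi$ satisfies

$$\sum_{\xi,\xi'\in\Omega}\tilde p(\xi,\xi')\le N\big(s+\theta^{-1/2}\cdot4\sqrt\theta\,s\big)=5|\Omega|. \tag{8}$$

*The probability of one pattern.* A potential pattern occurs with probability at most $\prod p(\xi,\xi')$, taken over the centers and targets of its legs. Write each factor as $\tilde p(\xi,\xi')\sqrt{\tilde\phi(\xi)}\sqrt{\tilde\phi(\xi')}$, and collect the square roots at the vertices of the pattern.

For each vertex $z$, choose among its points a *representative* $\xi_z$ with largest $\phi$. Since $z$ has degree at least 2, its square roots have product at most $\phi(\xi_z)$. If its degree is at least 3, the product is at most $\theta^{1/4}\phi(\xi_z)$. For a heavy representative this follows from the definition of $\tilde\phi$, and otherwise from the third factor.

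All degrees are at most $D$, so a dense pattern has at least $2\delta\nu/D$ vertices of degree at least 3. Since $\theta^{\delta/(2D)}=\sigma^{2\beta}$, its probability is at most

$$\sigma^{2\beta\nu}\ \prod_z\phi(\xi_z)\ \prod_{\text{legs}}\tilde p(\xi,\xi'). \tag{9}$$

*Summation.* We sum (9) in three steps.

1. Choose the hubs, and choose the gadgets as pairs of a type and a representative. The sum of $\prod_z\phi(\xi_z)$ over all choices is at most $\prod_\xi(1+\phi(\xi))^{t(r+1)}\le e^{t(r+1)|\Omega|}$, where $\xi$ runs over all $N$ points.
2. Choose the other points of each gadget within its block. By Lemma 3, there are at most $\sigma^{-\beta\nu}$ choices. They determine $\Omega$, and we keep only those with profile $\phi$.
3. Choose the legs. Each pair of points in $\Omega$ corresponds to $trD$ potential legs. By (8), the sum of $\prod\tilde p$ over all sets of legs is at most $e^{5trD|\Omega|}$.

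The total is at most $\big(e^{7trD^2}\sigma^\beta\big)^\nu$, which is at most $e^{-\nu}$ for large $K$. There are at most $(N+1)^{m_0}$ profiles, and $N$ is polynomial in $m_0$. So the sum over all profiles and all $\nu\ge m_0^2$ is $o(1)$. □

### 4.4 The length of optimality proofs

The *expansion* of a set $B$ is $1-w(B,B)/\pi(B)$. The Small-Set Expansion Hypothesis [20] states that for every $\eta>0$ there is a $\lambda>0$ for which the following is $\mathcal{NP}$-hard under many-one reductions: distinguish regular graphs in which some set of measure $\lambda$ has expansion at most $\eta$ from those in which all such sets have expansion at least $1-\eta$. We use a consequence due to Raghavendra, Steurer, and Tulsiani.

**Proposition 3** ([21]) *Under the Small-Set Expansion Hypothesis there is an $\alpha\in(0,1]$ such that, for every integer $q\ge2$ and every $\zeta>0$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

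- (Y) *Some $A\subseteq U$ satisfies $\frac1{2q}\le\pi(A)\le\frac2q$ and $w(A,A)\ge\frac{63}{64}\pi(A)$.*
- (N) *Every $B\subseteq U$ satisfies $w(B,B)\le\pi(B)^{1+\alpha}+\zeta$.*

The main theorem of [21] has a further parameter $\eta$. Its first case provides sets of measure $1/q$ and expansion at most $\eta+o(\eta)$. Its second case bounds $w(B,B)-\zeta$ by the noise stability of a Gaussian half-space of measure $\pi(B)$, at correlation $\rho=1-\eta/2$. By hypercontractivity, this stability is at most $\pi(B)^{2/(1+\rho)}$. Fixing a small $\eta$ and rounding the weights gives the form above.

We use the construction with this $\alpha$. Set $q:=128K_t$, choose a rational $\tau\in(0,\frac1{128q}]$ with $(2\tau)^\alpha\le\frac1{2K_t}$, and set $\zeta:=\frac{\tau}{2K_t}$.

**Lemma 4** *In case* (N)*, some $Z$ with $\pi(Z)\le\tau$ satisfies* (7).

*Proof* Let $Z$ be inclusion-wise maximal with $\pi(Z)\le\tau$ and $w(Z,Z)\ge\pi(Z)/K_t$. It suffices to check (7) for sets $B$ disjoint from $Z$. If $\pi(B)\ge\tau$, then (7) follows from (N).

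Suppose that $\pi(B)<\tau$ and $w(B,B)>\pi(B)/K_t$. Then $Z':=Z\cup B$ satisfies $w(Z',Z')>\pi(Z')/K_t$. By maximality, $\tau<\pi(Z')\le2\tau$. But now (N) gives $w(Z',Z')\le\big((2\tau)^\alpha+\zeta/\tau\big)\pi(Z')\le\pi(Z')/K_t$, a contradiction. □

**Lemma 5** *In case* (Y)*, for every $Z$ with $\pi(Z)\le\tau$, the tree $S$ is suboptimal in $I(w,Z)$ with probability at least $\frac34$.*

*Proof* We have $w_Z(A,A)\ge\frac{63}{64}\pi(A)-2\tau\ge\frac{61}{64}\pi(A)$. Let $Q$ be the set of points in the classes of $A$. For $\xi'\in Q$ set $f(\xi'):=\sum_{\xi\in Q}p(\xi,\xi')\le1$. The average of $f$ over $Q$ is at least $\frac{61}{64}$. So $f<\frac12$ on at most a fraction $\frac6{64}$ of $Q$.

Call a pair $(j,\xi')$ of a gadget type and a point of $Q$ *good* if two conditions hold. First, $\xi'$ is the only point of $Q$ in its type-$j$ block. Second, each port of this gadget has a leg from a hub centered in $Q$. The first condition fails with probability at most $K_t\pi(A)\le\frac1{64}$. If $f(\xi')\ge\frac12$, the second fails with probability at most $De^{-r/2}\le\frac1{64}$. Thus the expected fraction of pairs that are not good is at most $\frac18$. By Markov's inequality, with probability at least $\frac34$ there are $n_g\ge t|Q|/2$ good pairs.

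Good pairs belong to distinct gadgets. Delete the edges of these gadgets, and reconnect each of their ports by a leg from a hub centered in $Q$. Join all $tr|Q|\le2rn_g$ such hubs to $v_0$. The exchange saves $(2D-1)n_g$ and costs at most $\kappa(D+2r)n_g$. By (6), it is an improvement. □

**Theorem 4** *Assume that the Small-Set Expansion Hypothesis holds and that the polynomial hierarchy does not collapse. Let $1\le\gamma<2$. Then no proof system has polynomial-size optimality proofs for all $\gamma$-stable SPG instances. This holds even for instances with only two distinct edge costs.*

*Proof* Suppose that such a system exists, and consider the following protocol on input $w$. The prover sends a set $Z$. The verifier checks $\pi(Z)\le\tau$ and samples $I(w,Z)$ with public coins. The prover then has to supply an optimality proof for $S$.

In case (N), the prover succeeds with probability $1-o(1)$, by Lemma 4 and Proposition 2. In case (Y), every prover succeeds with probability at most $\frac14$, by Lemma 5. The negligible error from sampling with fair coins does not close this gap. By Proposition 3, every language in co$\mathcal{NP}$ thus has a public-coin protocol with a constant number of rounds. Hence co$\mathcal{NP}\subseteq\mathrm{AM}$ [1], and the polynomial hierarchy collapses [3]. □

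An exact algorithm that runs in polynomial time on all $\gamma$-stable instances yields such a proof system. So does a polynomial-time algorithm that estimates $\mu(S)$ within a factor of $\gamma$. We conclude the following.

**Corollary 1** *Under the assumptions of Theorem 4, the statement of Theorem 2 fails for every $\gamma\in[1,2)$. Moreover, the margin of a given tree can be approximated in polynomial time within every fixed factor above 2, but within no fixed factor below 2.*

### 4.5 An unconditional bound for the relaxation

**Theorem 5** *For every $\gamma\in[1,2)$ there is a $\gamma$-stable instance on which BCR is not exact.*

*Proof* Let $U$ consist of one element, and take $\alpha=1$, $Z=\emptyset$, and $m_0$ large. Then (7) holds. So the instance is $\gamma$-stable with optimum $S$, with probability $1-o(1)$.

All targets are uniform. Hence the number of legs at a port of type $j$ is binomial with mean $rK_j$. For a gadget $z$, let $\ell_z$ be the minimum of this number over its ports. Then $\mathbb E\,\ell_z\ge rK_j-D\sqrt{rK_j}$, and therefore $\mathbb E\sum_z\ell_z\ge trN(1-D/\sqrt K)$. Counting legs shows that always $\sum_z\ell_z\le trN$. By Markov's inequality, with probability at least $\frac12$,

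$$\sum_z\ell_z\ge trN\big(1-2D/\sqrt K\big).$$

Fix a stable instance with this property, and let $\lambda>0$ be small. Put $1-\lambda\ell_z$ on all downward arcs of gadget $z$. Put $\lambda$ on all arcs from $v_0$ to hubs and from hubs to ports. These capacities admit a unit flow from $v_0$ to each port, so (1) holds. The cost differs from $c(S)$ by

$$\lambda\Big(\kappa(D+1)\,trN-(2D-1)\sum_z\ell_z\Big).$$

By (6), this is negative for large $K$. □

## 5 Conclusion and outlook

Bottleneck tests on vertex sets of bounded size suffice to find, and to prove optimal, every Steiner tree whose margin exceeds a fixed constant above 2. Under the Small-Set Expansion Hypothesis and a non-collapsing polynomial hierarchy, no efficiently checkable method can lower this constant. Stronger implications, conflicts, and reductions may still solve many more individual instances, but they cannot improve the margin that guarantees success.

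Several questions remain open. The threshold of BCR lies between 2 and 6. If it is 2, then the relaxation used in practice is already best possible in the above sense. It would also be desirable to prove Theorem 4 without the Small-Set Expansion Hypothesis. Finally, a stable optimum might be found efficiently for some $\gamma<2$, even though its optimality cannot be proved efficiently.
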